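\documentclass[10pt,compsoc]{IEEEtran}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{tikz}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\example}[1]{\vspace{1mm}\noindent\textbf{Example.} #1\vspace{1mm}}
\newcommand{\sketch}[1]{\noindent\emph{Proof sketch.} #1\vspace{1mm}}

\begin{document}

\title{A Pairing Proof of the Robustness of the Generalized Median in Arbitrary Metric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
The generalized median is a standard prototype in consensus learning, valued for its tolerance of outliers. Nienk\"otter, Vega-Pons, and Jiang showed that its breakdown point is at least $0.5$ in every metric space, and they bounded its displacement. The shortest existing proofs estimate every summand of the objective in terms of the unknown displacement and then solve for that unknown. We give a proof without this computation. Each outlier is paired with an uncorrupted object. The total length of the pairs then appears in both a lower and an upper bound of the optimal sum of distances, and cancelling it proves the theorem. For $n$ objects within distance $R$ of their median, the displacement bound $(n+1)R$ is read off directly, without the additive term of the original statement. The same chain of inequalities recovers the known bounds for added and replaced objects. A variant gives the bound $nR$, which is attained for odd $n$.
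\end{abstract}
}

\maketitle
\IEEEdisplaynontitleabstractindextext

%%%%%%
\section{Introduction}
\label{sec:introduction}

A prototype learned from data is useful only if a few faulty inputs cannot ruin it. This paper concerns the generalized median (GM), and looks for the simplest explanation of why it has this kind of robustness.

Let $\mathcal{D}$ be a space with a metric $\delta$. For a finite multi-set $O$ in $\mathcal{D}$, a GM is any object
\[
\bar{o} \in \arg\min_{z \in \mathcal{D}} \Omega_O(z),
\qquad
\Omega_O(z) = \sum_{o \in O} \delta(z,o).
\]

\example{On the real line with $\delta(x,y)=|x-y|$ this is the ordinary median. With the Kendall-tau metric it is a consensus ranking, and with an edit distance it is a median string or median graph.}

The main theorem of Nienk\"otter, Vega-Pons, and Jiang \cite[Theorem~1]{NVJ} states that the GM stays within an explicit distance of its original position whenever fewer than half of the objects are replaced. It extends results for Euclidean spaces \cite{LR} and Riemannian manifolds \cite{FVJ}. Bounds that imply it have also been obtained in statistics and in facility location. Yang \cite[Theorem~3.2, Remark~3.3]{Yang} treats Riemannian manifolds and proper metric spaces, and Minsker \cite[Lemma~2.1]{Minsker} treats Banach spaces. General metric spaces are covered by Hsu and Sabato \cite[Section~7.2]{HS} and by Barak, Gupta, and Talgam-Cohen \cite[Theorem~3]{BGT}. The argument of \cite{Yang,BGT}, used again recently in \cite[Lemma~28]{Barak}, is the simplest one known to us. We take it as our benchmark.

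Our tool comes from a different topic, the assessment of approximate medians. If objects are grouped into disjoint pairs, then the total length of the pairs is a lower bound of the sum of distances. This observation is well known for the GM \cite{JMB,JB}, and in geometric optimization as the inequality between matchings and stars \cite{FM}. We use the fact that for outlier--inlier pairs it is accurate up to an error that does not depend on the outliers. We are not aware of an earlier proof of the breakdown bound along these lines. The paper offers the following:
\begin{itemize}
\item A proof of \cite[Theorem~1]{NVJ}, including the displacement bound, by one chain of three inequalities. This is the main contribution. It uses only the metric axioms and the definition of the GM.
\item A derivation of the known bounds for added and replaced objects from the same chain.
\item A variant of the chain that gives the exact worst-case displacement for odd $n$.
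\end{itemize}

Section~\ref{sec:definition} fixes the notation. Section~\ref{sec:main} presents the main theorem, and Section~\ref{sec:comparison} compares its proof with the earlier ones. The two supplements follow in Sections~\ref{sec:number} and~\ref{sec:tight}. Each theorem is accompanied by a sketch and an example, and the complete proofs are in Section~\ref{sec:proofs}. Section~\ref{sec:conclusion} concludes.

%%%%%%
\section{Breakdown point}
\label{sec:definition}

Let $O$ consist of $n$ objects, let $\bar{o}$ be a GM of $O$, and put
\[
R = \max_{o \in O} \delta(\bar{o},o).
\]
Replacing $k$ objects of $O$ produces a multi-set $Q = X \cup P$. It consists of the retained objects, or \emph{inliers}, $X=\{x_1,\ldots,x_{n-k}\}$ and the arbitrary \emph{outliers} $P=\{p_1,\ldots,p_k\}$. Unions and sums count multiplicities. The finite-sample replacement breakdown point \cite{DH,NVJ} is
\[
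\epsilon^* = \min \Big\{ \frac{k}{n} : 1 \le k \le n,\ \sup_{Q,\bar{q}} \delta(\bar{o},\bar{q}) = \infty \Big\}.
\]
The supremum runs over all $Q$ with $k$ replacements and all GMs $\bar{q}$ of $Q$, so uniqueness is not assumed. If no $k$ causes breakdown, we set $\epsilon^*=\infty$.

%%%%%%
\section{Breakdown point of GM by pairing}
\label{sec:main}

The displacement bound in \cite[Theorem~1]{NVJ} is $(n+1)R$ plus a positive multiple of a constant $c \ge 0$, which accounts for gaps in discrete spaces. We prove the theorem without that term.

\begin{theorem}
\label{thm:main}
In any metric space, let $O$ be a multi-set of $n$ objects with GM $\bar{o}$. If $Q$ arises from $O$ by replacing $k \le \lfloor (n-1)/2 \rfloor$ objects, then every GM $\bar{q}$ of $Q$ satisfies
\[
\delta(\bar{o},\bar{q}) \le (n+1)R.
\]
Consequently, $\epsilon^* \ge \lfloor (n+1)/2 \rfloor / n$. In particular, the bound $\epsilon^* \ge 0.5$ holds for every $n$, and hence in the limit $n\to\infty$.
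\end{theorem}

\begin{figure}[t]
\centering
\begin{tikzpicture}[
 inl/.style={circle,minimum size=5pt,inner sep=0pt,draw,fill=black},
 outl/.style={circle,minimum size=5pt,inner sep=0pt,draw},
 med/.style={rectangle,minimum size=5pt,inner sep=0pt,draw,fill=gray}]
\draw[fill=black!7] (0,0) circle[radius=1.4];
\node[med,label=left:$\bar{o}$] (o) at (0,0) {};
\node[inl,label=left:$x_1$] (x1) at (0.3,1.0) {};
\node[inl,label=left:$x_2$] (x2) at (0.3,-1.0) {};
\node[inl,label=above:$x_3$] (x3) at (0.9,0) {};
\node[outl,label=right:$p_1$] (p1) at (5.6,1.3) {};
\node[outl,label=right:$p_2$] (p2) at (5.2,-1.3) {};
\node[med,label=above:$\bar{q}$] (q) at (2.9,0) {};
\draw[very thick] (x1)--(p1) (x2)--(p2);
\draw (o)--(x1) (o)--(x2) (o)--(x3);
\draw[dashed] (q)--(x1) (q)--(x2) (q)--(x3) (q)--(p1) (q)--(p2);
\end{tikzpicture}
\caption{Pairing for $n=5$, $k=2$. The thick edges have total length $L$. The dashed edges sum to at least $L+\delta(x_3,\bar{q})$. From $\bar{o}$, each object is reached by a thin edge of length at most $R$, followed for an outlier by its thick edge.}
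\label{fig:pairing}
\end{figure}

\sketch{Give each outlier its own inlier, and let $L$ be the total length of these pairs (Figure~\ref{fig:pairing}). Some inlier $x$ is left over. The sum of distances of $\bar{q}$ is at least $L+\delta(x,\bar{q})$, while that of $\bar{o}$ is at most $L+nR$. So $\bar{q}$ lies within $nR$ of $x$, which lies within $R$ of $\bar{o}$.}

\example{Take $O=\{-1,-1,0,1,1\}$ in $\mathbb{R}$, so that $\bar{o}=0$ and $R=1$. Replace both copies of $-1$ by a number $M>1$, and pair the outliers with the two copies of $1$. Then $L=2(M-1)$ and the inlier $0$ is left over. The new median is $\bar{q}=1$, with $\Omega_Q(\bar{q})=L+1$ and $\Omega_Q(\bar{o})=L+4$. Both sums grow with $M$, but only through $L$.}

%%%%%%
\section{Comparison of the proofs}
\label{sec:comparison}

The proof in \cite{NVJ} follows \cite{LR,FVJ}. It surrounds $\bar{o}$ by a ball of radius $2R$, introduces two auxiliary objects on either side of the boundary, and bounds the remaining distance to $\bar{q}$ by contradiction. None of these constructions is needed here.

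The benchmark argument \cite{Yang,BGT} is much shorter, and essentially the same computation gives the second proof of the breakdown bound in \cite[Theorems~2 and~3]{NVJ}. We write it out for comparison. With $d=\delta(\bar{o},\bar{q})$, one estimates
\begin{align*}
\delta(\bar{q},x) &\ge d-\delta(\bar{o},x) && (x\in X),\\
\delta(\bar{q},p) &\ge \delta(\bar{o},p)-d && (p\in P).
\end{align*}
Substitution into $\Omega_Q(\bar{q})\le\Omega_Q(\bar{o})$ gives
\[
(n-k)d-\Omega_X(\bar{o})+\Omega_P(\bar{o})-kd \le \Omega_X(\bar{o})+\Omega_P(\bar{o}).
\]
To reach Theorem~\ref{thm:main}, one collects terms, divides, inserts the radius, and eliminates $k$:
\begin{align*}
d &\le \frac{2\,\Omega_X(\bar{o})}{n-2k} \le \frac{2(n-k)}{n-2k}R\\
&= \Big(1+\frac{n}{n-2k}\Big)R \le (n+1)R.
\end{align*}

This is already elementary, but most of its steps serve to handle the unknown $d$, which enters all $n$ estimates, with both signs. The pairing proof removes these steps:
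\begin{itemize}
\item The unknown distance occurs once in the chain (\ref{eq:chain}) below, with coefficient one. There are no terms to collect and there is no division.
\item All estimates are sums of distances. The only algebraic step is the cancellation of $L$.
\item The number $k$ is used only to see that an inlier is left over. No coefficient depends on it, so it need not be eliminated.
\end{itemize}
Geometrically, both proofs cut the quadrilateral $\bar{o},x_i,\bar{q},p_i$ into two triangles. The benchmark cuts along the diagonal $\bar{o}\bar{q}$, whose length is the unknown. We cut along the diagonal $x_ip_i$, whose length depends on neither median.

%%%%%%
\section{Influence of the number of outliers on location of GM}
\label{sec:number}

On its way, the benchmark argument produces a finer bound that depends on $k$. This known bound also follows from pairing, if all leftover inliers are kept.

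\begin{theorem}
\label{thm:number}
Let $X$ and $P$ be finite multi-sets in a metric space $\mathcal{D}$ with $|X|>|P|$, and let $\bar{q}$ be a GM of $Q=X\cup P$. For every $z\in\mathcal{D}$,
\[
\delta(z,\bar{q}) \le \frac{2\,\Omega_X(z)}{|X|-|P|}.
\]
\end{theorem}

\sketch{The pairs are the same as before. Each of the $|X|-|P|$ leftover inliers provides a route from $z$ to $\bar{q}$, and these routes have total length at most $2\,\Omega_X(z)$.}

For $X=O$ and $z=\bar{o}$ this is the bound for added objects in \cite[Theorem~2]{NVJ}. For replaced objects, $z=\bar{o}$ gives \cite[Theorem~3]{BGT}. We may also take for $z$ a GM $\bar{x}$ of $X$ and apply the theorem to both $O$ and $Q$. Adding the two bounds yields $\delta(\bar{o},\bar{q})\le 4\,\Omega_X(\bar{x})/(n-2k)$, which is \cite[Theorem~3]{NVJ}.

\example{The running example of \cite{NVJ} has four rankings, each at Kendall-tau distance $1$ from $\bar{o}$, of which one is replaced. Theorem~\ref{thm:main} bounds the displacement by $5$. Theorem~\ref{thm:number} with $z=\bar{o}$ bounds it by $2\cdot 3/(3-1)=3$.}

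%%%%%%
\section{Sets reaching the largest displacement}
\label{sec:tight}

The breakdown bound of Theorem~\ref{thm:main} is exact in every unbounded metric space. Replace $\lfloor (n+1)/2\rfloor$ objects by copies of an arbitrary object $y$, and pair each inlier with its own copy. For every $z\in\mathcal{D}$ we get $\Omega_Q(z)\ge\Omega_X(y)=\Omega_Q(y)$. Thus $y$ is a GM of $Q$, however far it lies from $\bar{o}$. This is the classical majority theorem of location theory \cite{Witzgall}; see also \cite[Theorem~3.4]{CCE} for Wasserstein medians. For even $n$ the conclusion uses our convention that all GMs of $Q$ count.

The displacement bound can be lowered by $R$, and in general by no more.

\begin{theorem}
\label{thm:tight}
Under the assumptions of Theorem~\ref{thm:main}, $\delta(\bar{o},\bar{q})\le nR$. For every odd $n\ge3$, equality is attained with $R=1$ in a finite metric space.
\end{theorem}

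\sketch{Connect all outliers to the inlier nearest to $\bar{q}$, and compare $\bar{q}$ with this inlier instead of $\bar{o}$. Equality occurs in a weighted complete bipartite graph.}

\example{Join three vertices to a vertex $z$ by edges of length $1$, and to a vertex $y$ by edges of length $2$. Under the shortest-path metric their GM is $z$, with $R=1$. After one of them is replaced by $y$, the vertex $y$ is a GM, at distance $3$ from $z$.}

%%%%%%
\section{Proof of Theorems}
\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Since $n-k>k$, we can pair $p_i$ with $x_i$ for $i\le k$ and leave $x_{k+1}$ unpaired. With $L=\sum_{i=1}^k \delta(x_i,p_i)$,
\begin{equation}
L+\delta(x_{k+1},\bar{q}) \ \le\ \Omega_Q(\bar{q}) \ \le\ \Omega_Q(\bar{o}) \ \le\ L+nR.
\label{eq:chain}
\end{equation}
The first inequality holds because $\delta(x_i,p_i)\le\delta(\bar{q},x_i)+\delta(\bar{q},p_i)$ for each pair. The second holds because $\bar{q}$ is a GM of $Q$. The third holds because $\delta(\bar{o},x_i)\le R$ for each inlier and $\delta(\bar{o},p_i)\le R+\delta(x_i,p_i)$ for each outlier. Cancelling $L$, we obtain
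\[
\delta(\bar{o},\bar{q}) \le R+\delta(x_{k+1},\bar{q}) \le (n+1)R.
\]
This bound does not depend on the outliers, so breakdown requires at least $\lfloor (n+1)/2\rfloor \ge n/2$ replacements.
\end{proof}

\subsection{Proof of Theorem \ref{thm:number}}

\begin{proof}
Pair the objects of $P$ with distinct members of the multi-set $X$. Let $L$ be the total length of the pairs and $Y$ the unpaired part of $X$. For a pair $(x,p)$ we have $\delta(x,p)\le\delta(\bar{q},x)+\delta(\bar{q},p)$ and $\delta(z,p)\le\delta(z,x)+\delta(x,p)$. Summing over the pairs gives
\[
L+\Omega_Y(\bar{q}) \le \Omega_Q(\bar{q}) \le \Omega_Q(z) \le L+2\,\Omega_X(z)-\Omega_Y(z).
\]
Hence $|Y|\,\delta(z,\bar{q})\le\Omega_Y(z)+\Omega_Y(\bar{q})\le 2\,\Omega_X(z)$, where $|Y|=|X|-|P|$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:tight}}

\begin{proof}
\textbf{Upper bound.} The case $n=1$ is trivial, so let $n\ge2$ and $s=n-2k\ge1$. Choose an inlier $x$ nearest to $\bar{q}$, and put $t=\delta(x,\bar{q})$ and $L=\Omega_P(x)$. Then $L\le kt+\Omega_P(\bar{q})$ by the triangle inequality, and $(k+s)t\le\Omega_X(\bar{q})$ by the choice of $x$. Each of the other $n-k-1$ inliers is within $2R$ of $x$, and $2(n-k-1)=n+s-2$. Therefore
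\[
L+st \le \Omega_Q(\bar{q}) \le \Omega_Q(x) \le L+(n+s-2)R.
\]
Since $s(n-1)-(n+s-2)=(s-1)(n-2)\ge0$, we get $t\le(n-1)R$. Thus $\delta(\bar{o},\bar{q})\le R+t\le nR$.

\vspace{1mm}
\noindent\textbf{Equality.} Let $n=2k+1\ge3$. Join each of the vertices $o_1,\ldots,o_n$ to a vertex $z$ by an edge of length $1$ and to a vertex $y$ by an edge of length $2k$. Let $\mathcal{D}$ be these $n+2$ vertices with the shortest-path metric. Then $\delta(z,o_i)=1$, $\delta(y,o_i)=2k$, $\delta(o_i,o_j)=2$ for $i\ne j$, and $\delta(z,y)=n$.

For $O=\{o_1,\ldots,o_n\}$ the sums of distances at $z$, $o_i$, and $y$ are $n$, $2(n-1)$, and $n(n-1)$. Hence $\bar{o}=z$ and $R=1$. Now replace $k$ objects by copies of $y$. The function $\Omega_Q$ equals $2k(k+1)$ at $y$ and at each inlier, $2k(k+1)+1$ at $z$, and $2k(k+1)+2$ at each removed object. So $y$ is a GM of $Q$, and $\delta(\bar{o},y)=nR$.
\end{proof}

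%%%%%%
\section{Conclusion}
\label{sec:conclusion}

The robustness of the GM in metric spaces follows from the single chain (\ref{eq:chain}). The outliers impose a cost $L$ that no candidate can avoid, and the original median exceeds this cost by at most $nR$. A candidate farther than $nR$ from an unpaired inlier therefore cannot be optimal. The argument is the same in continuous and discrete spaces, and small changes to it give the bounds for added and replaced objects and the exact worst case for odd $n$.

\end{document}
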